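# Estimation of the relative risk when censoring depends on both a mismeasured covariate and its measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a proportional hazards model with an unspecified baseline and a parametric relative risk. The bounded covariate $Z$ is seen only through $U=Z+\varepsilon$, where the law of $\varepsilon$ is known. The usual corrections let the censoring depend on $Z$ or on $U$, but not on both. We assume only that failure and censoring are independent given $(Z,U)$, and construct an estimator whose rate adapts to the amount of early censoring. It applies to the Cox and excess risk models when $Z$ is nondegenerate and the characteristic function of $\varepsilon$ has a Gaussian lower bound. For a scalar covariate, with covariate and error densities of finite Fisher information, its rate is minimax under every bound on the early censoring.

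For a scalar covariate, Gaussian or Laplace errors, a bounded censoring hazard and a baseline hazard bounded above and below, we also find the cost of not knowing which of the two usual assumptions holds. Either one alone permits the rate $n^{-1/2}$. Over their union the minimax rate is $n^{-1/3}$, as for arbitrary dependence, with one exception. In the Cox model with Gaussian errors it is $n^{-1/2+o(1)}$, though not $n^{-1/2}$.

## 1. Introduction

Let $T$ be a failure time whose cumulative hazard given a covariate $Z$ is $H(t)f_{\beta^0}(Z)$. The main examples are the Cox model, $f_\beta(z)=e^{\beta^\top z}$, and the excess risk model, $f_\beta(z)=1+\beta^\top z$. The time $T$ is censored by $C$, and $Z$ is measured with error. We observe $n$ independent copies of
$$X=\min(T,C),\qquad D=\mathbf 1_{T\le C},\qquad U=Z+\varepsilon ,$$
and wish to estimate $\beta^0$ without knowing $H$ or the law of $Z$.

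A correction for the error needs an assumption on the censoring. Beyond the independence of $T$ and $C$ given $(Z,U)$, two are in use:

- **(Z)** the law of $C$ given $(Z,U)$ depends only on $Z$;
- **(U)** the law of $C$ given $(Z,U)$ depends only on $U$.

Without measurement error both are automatic. With error, each is easily violated. Death from another cause responds to the true value of a marker, whereas withdrawal by a physician responds to its recorded value.

Martin-Magniette and Taupin [12] obtained $\sqrt n$-consistent estimators in both models, with a parametric baseline, under (Z), which is their assumption $(A_5)$. We determine what can be done without that assumption.

### 1.1. Our results

First, $\beta^0$ can be estimated with neither (Z) nor (U). Let $Q(t)$ be the probability of being observed censored before $t$. If the covariate is bounded and suitable weights exist, an estimator based on the first failures attains the rate
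$$\inf_t\{Q(t)+(nH(t))^{-1/2}\}$$
(Theorem 4.1). It requires no model, smoothness or positivity for the censoring, and no knowledge of $Q$ or $H$.

Second, this rate is minimax for every baseline and every upper bound on $Q$, even if the baseline and the law of $Z$ are known (Theorem 4.2). This holds for scalar relative risks $F(\beta z)$ and densities with finite Fisher information. In that setting the rate $n^{-1/2}$ is possible exactly when an initial period carries failures but no censoring.

Third, the loss already occurs when one knows that (Z) or (U) holds, but not which. Theorem 4.3 treats bounded hazards in the two scalar models, with Gaussian or Laplace errors. Each assumption alone gives the rate $n^{-1/2}$, but no estimator is uniformly $\sqrt n$-consistent over their union. In three of the four cases the minimax rate over the union is $n^{-1/3}$.

The fourth case is the Cox model with Gaussian errors. There a second estimator attains $n^{-1/2+o(1)}$, even when the two kinds of censoring act together and the cause is not recorded (Theorem 5.1). It reads $\beta^0$ from the shift between the complex zeros and poles of the observed hazard. Gaussian errors are thus more favourable than Laplace errors, which reverses the usual order in deconvolution.

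### 1.2. Previous results and ideas

Corrected scores [13, 10, 9], the conditional score [16] and the criterion of [12] use the fact that the error keeps its law within each risk set. This is what (Z) provides. Methods based on the induced hazard or on the likelihood [14, 8, 21] treat the censoring as ignorable given $U$, which is what (U) provides. See [17] for a discussion of such assumptions. Ying [20] treats censoring driven by latent variables by means of two kinds of proxies and further exclusion restrictions. We know of no earlier estimator or lower bound for a single measurement when neither (Z) nor (U) is imposed.

Several of our tools are borrowed. The weights are those of [12], where they serve to smooth the relative risk. Here they matter because they make the corrected estimating function *bounded*, so that each censored subject can do only limited harm. Identification from the shortest durations is classical for mixed proportional hazards [6, 2], and Horowitz [7] used it for estimation. Deleting the part where two laws differ is the standard lower bound argument in robust statistics; see [4]. The second estimator uses Aalen's least squares [1] and polynomial extrapolation of analytic functions [5]. Its reliance on non-normality recalls Reiersøl [15].

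Section 2 gives the assumptions. Sections 3 and 4 contain the first estimator and the minimax results, and Section 5 the second estimator. Examples are in Section 6 and proofs in Sections 7 and 8.

## 2. Model, assumptions and notations

**Notation.** Put $Y_i(t)=\mathbf 1_{X_i\ge t}$, $N_i(t)=\mathbf 1_{X_i\le t,\,D_i=1}$ and $Q(t)=\mathbb P(X<t,D=0)$. We write $\phi^*(x)=\int e^{ix^\top z}\phi(z)\,dz$, and $f_\varepsilon^*$ for the characteristic function of $\varepsilon$. For $x,y\in\mathbb R^{m+1}$, indexed from $0$, set
$$x\times y=(x_0y_l-x_ly_0)_{1\le l\le m}.$$
The numbers $\tau>0$ and $L\ge2$ are fixed.

**Model assumptions.**

**(A1)** $Z$ has an unknown law $G$ on $[0,1]^d$. The error $\varepsilon$ is independent of $Z$ and has a known law.

**(A2)** For $t\le\tau$, $\mathbb P(T>t\mid Z,U)=\exp\{-H(t)f_{\beta^0}(Z)\}$. The function $H$ is continuous and nondecreasing, with $H(0)=0$ and $H(\tau)\le L\tau$.

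**(A3)** $C$ takes values in $[0,\tau]$ and is independent of $T$ given $(Z,U)$.

**(A4)** $\beta^0$ lies in a compact set $\mathbb B\subset\mathbb R^m$. On $\mathbb B\times[0,1]^d$, $f_\beta(z)$ lies in $[1/L,L]$ and is $L$-Lipschitz in $\beta$.

**Weight and identifiability assumptions.**

**(W1)** There are known, uniformly bounded functions $a,b_\beta:\mathbb R^d\to\mathbb R^{m+1}$, with $b_\beta(u)$ Lipschitz in $\beta$ uniformly in $u$, such that for $z\in[0,1]^d$
$$\mathbb E\,b_\beta(z+\varepsilon)=f_\beta(z)W(z),\qquad\text{where } W(z)=\mathbb E\,a(z+\varepsilon).$$

**(W2)** With $\Psi_h(\beta)=\mathbb E[W(Z)f_\beta(Z)e^{-hf_{\beta^0}(Z)}]$, there is $c_0>0$ such that
$$\|\Psi_0(\beta^0)\times\Psi_0(\beta)\|\ge c_0\|\beta-\beta^0\|\quad\text{for all }\beta\in\mathbb B .$$

These two conditions do not involve the censoring. Section 6 verifies them in the Cox and excess risk models.

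## 3. Estimation procedure

Let $t_1<t_2<\cdots$ be the observed failure times. Let $U_{(j)}$ be the measurement of the subject failing at $t_j$, and $n_j$ the number of subjects censored before $t_j$. For a small constant $\alpha>0$, put
$$\hat k=\max\{j\le\alpha n:\ j\,n_j^2\le n^2\}.$$
With $\hat b(t,\beta)=n^{-1}\sum_iY_i(t)b_\beta(U_i)$, define
$$S_n(\beta)=\frac1{\hat k}\sum_{j=1}^{\hat k}a(U_{(j)})\times\hat b(t_j,\beta),\qquad \hat\beta_1=\arg\min_{\beta\in\mathbb B}\|S_n(\beta)\|.$$
If no $j$ qualifies, $\hat k=0$ and $\hat\beta_1$ is any point of $\mathbb B$.

The product $\times$ removes the baseline. Whatever the censoring mechanism, it changes $\hat b(t_j,\beta)$ by at most a constant times $n_j/n$. The rule stops when this bound reaches the sampling error $j^{-1/2}$.

## 4. Asymptotic properties

### 4.1. General result for the risk of $\hat\beta_1$

Set
$$\varphi_n(H,Q)=\min\Big[1,\ \inf_{t\le\tau}\big\{Q(t)+(nH(t))^{-1/2}\big\}\Big].$$

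**Theorem 4.1.** *Assume (A1)–(A4), (W1) and (W2). There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, $r\ge2$ and $n\ge1$,*
$$\mathbb E\|\hat\beta_1-\beta^0\|^r\le K\varphi_n(H,Q)^r .$$
*The number $\alpha_0$ depends only on $\mathbb B$ and the constants in the assumptions, and $K$ depends also on $\alpha$ and $r$. Neither depends on $H$ or on the censoring mechanism.*

In particular, $\hat\beta_1$ is consistent whenever $\mathbb P(C=0)=0$ and $H(t)>0$ for $t>0$.

### 4.2. Optimality and a criterion for $\sqrt n$-consistency

A density has *finite Fisher information* if its square root has a weak derivative in $L_2(\mathbb R)$.

**Theorem 4.2.** *Assume (A1)–(A4) with $d=m=1$, $f_\beta(z)=F(\beta z)$ and $\mathbb B$ a nondegenerate interval. Suppose that $Z$ and $\varepsilon$ have densities $g$ and $f_\varepsilon$ with finite Fisher information. There is $c>0$ such that, for every $n$, every $H$ as in (A2) and every nondecreasing $\bar Q:[0,\tau]\to[0,1]$,*
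$$\inf_{\hat\beta}\ \sup\ \mathbb E(\hat\beta-\beta^0)^2\ge c\,\varphi_n(H,\bar Q)^2 .$$
*The supremum is over $\beta^0\in\mathbb B$ and all censoring mechanisms satisfying (A3) and $Q\le\bar Q$. The estimator may use $g$, $H$ and $\bar Q$.*

**Corollary 4.1.** *If also (W1) holds and (W2) holds uniformly in $\beta^0$, this minimax risk is of order $\varphi_n(H,\bar Q)^2$. It is $O(1/n)$ if and only if $H(t)>0=\bar Q(t)$ for some $t$.*

### 4.3. Rates for classes of censoring mechanisms

Now let $d=m=1$ and take the Cox or the excess risk model. The set $\mathbb B$ is a nondegenerate compact interval, contained in $(-1,\infty)$ in the second model, and $L$ is large enough for (A4). The error is $\mathcal N(0,\sigma^2)$ or has the Laplace density $e^{-|x|/\sigma}/(2\sigma)$.

The law $G$ ranges over the set $\mathcal G$ of laws on $[0,1]$ with variance at least $s_0$, where $0<s_0\le1/12$. The baseline is $H(t)=\int_0^t\eta$, with $\eta$ measurable and $1/L\le\eta\le L$.

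On $[0,\tau)$ the censoring has a measurable conditional hazard $\kappa(t,Z,U)\in[0,\bar\kappa]$, where $\bar\kappa>0$ is fixed. Its remaining mass is at $\tau$. We distinguish four classes:

- $\mathcal C_Z$: $\kappa=\kappa(t,z)$;
- $\mathcal C_U$: $\kappa=\kappa(t,u)$;
- $\mathcal C_+$: $\kappa=\kappa_1(t,z)+\kappa_2(t,u)$ with $\kappa_1,\kappa_2\ge0$;
- $\mathcal C_{ZU}$: no further restriction.

Thus $\mathcal C_Z\cup\mathcal C_U\subset\mathcal C_+\subset\mathcal C_{ZU}$. Let $\mathcal R_n(\mathcal C)=\inf_{\hat\beta}\sup\mathbb E(\hat\beta-\beta^0)^2$, with the supremum over $\beta^0$, $G$, $\eta$ and $\kappa\in\mathcal C$.

**Theorem 4.3.** *In this setting the order of $\mathcal R_n(\mathcal C)$ is given by Table 1. The lower bounds persist if $\eta$ is constant, $G$ is known and has any positive Lipschitz density on $[0,1]$, and $\beta^0$ is confined to a neighbourhood of any nonzero interior point of $\mathbb B$.*

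| Class $\mathcal C$ | Excess risk, either error | Cox, Laplace error | Cox, Gaussian error |
|---|---|---|---|
| $\mathcal C_Z$ alone, or $\mathcal C_U$ alone | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| $\mathcal C_Z\cup\mathcal C_U$, or $\mathcal C_+$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-1+o(1)}$, with $n\mathcal R_n\to\infty$ |
| $\mathcal C_{ZU}$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/3}$ |

*Table 1. Minimax quadratic risks. Every entry $n^{-2/3}$ is attained by $\hat\beta_1$.*

## 5. Extension of the estimation procedure: a second estimator $\hat\beta_2$

Take the Cox model with Gaussian errors and $\kappa\in\mathcal C_+$. Put $V=U/\sigma^2$ and, for complex $v$,
$$M_t(v)=\int\exp\Big\{vz-\frac{z^2}{2\sigma^2}-H(t)e^{\beta^0z}-\int_0^t\kappa_1(s,z)\,ds\Big\}\,G(dz).$$
We write $M_G$ for $M_0$. The term $\kappa_2$ cancels from the law of $Z$ given $V=v$ and $X\ge t$. The observed failure hazard given $V=v$ is therefore
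$$\eta(t)R_t(v),\qquad R_t(v)=M_t(v+\beta^0)/M_t(v).\tag{5.1}$$
The zeros of the numerator are those of the denominator shifted by $-\beta^0$. We estimate this shift in three steps. For large $n$, set
$$q=\lceil\log\log n\rceil,\quad k=\Big\lceil\frac{2\log n}{\log\log n}\Big\rceil,\quad \tau_n=n^{-1/q},\quad J=\lceil n^{1/3}\rceil,\quad \ell=\lceil\log^2n\rceil .$$

**Pilot estimates.** Let $\tilde G\in\mathcal G$ minimize the Kolmogorov distance between $\tilde G\star\mathcal N(0,\sigma^2)$ and the empirical law of the $U_i$. Put
$$\tilde M=M_{\tilde G},\qquad \tilde M_+=\tilde M(\cdot+\hat\beta_1),\qquad\tilde R=\tilde M_+/\tilde M,\qquad\Pi=(\tilde M\tilde M_+)^q .$$
Let $\Gamma$ be the first contour in the list of Lemma 8.3 that is admissible for $\tilde G$. It encloses $N_\Gamma\ge1$ zeros of $\tilde M$, counted with multiplicity.

**A linear functional.** Let $\mathcal I$ denote polynomial interpolation at the nodes $v_l=l/k$, $0\le l\le k$. For a real function $\phi$ on the nodes, put
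$$\mathcal L(\phi)=\operatorname{Re}\frac1{2\pi iN_\Gamma}\oint_\Gamma\frac{\mathcal I(\Pi\phi)(v)}{\Pi(v)}\,dv .$$

**Least squares.** Split $[0,\tau_n]$ into $J$ equal intervals $I_j$. Let $e(v)$ be the vector of the first $\ell$ orthonormal Legendre polynomials on $[0,1]$, set to zero elsewhere. Define
$$\hat\Sigma(t)=\frac1n\sum_iY_i(t)e(V_i)e(V_i)^\top,\qquad \hat\Lambda_j(v)=\frac1n\sum_i\int_{I_j}e(v)^\top\hat\Sigma(t)^{-1}e(V_i)\,dN_i(t).$$
The estimator $\hat\beta_2$ is the projection onto $\mathbb B$ of
$$\hat\beta_1+\frac1J\sum_{j=1}^J\mathcal L\big(\log\hat\Lambda_j-\log\tilde R\big).$$
If an inverse or a logarithm is undefined, put $\hat\beta_2=\hat\beta_1$.

### 5.1. Asymptotic properties of $\hat\beta_2$

**Theorem 5.1.** *In the setting of Section 4.3, take the Cox model with Gaussian errors. There is $K$ such that, for large $n$ and uniformly over $\beta^0$, $G$, $\eta$ and $\kappa\in\mathcal C_+$,*
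$$\mathbb E(\hat\beta_2-\beta^0)^2\le n^{-1+K/\log\log n}.$$

### 5.2. Comments

No continuity of $\eta$, $\kappa_1$ or $\kappa_2$ is needed, and $G$ need not have a density. The exponent converges slowly, so $\hat\beta_2$ serves to establish the rate and is not proposed for moderate samples. We do not determine the exact factor $n^{o(1)}$, nor the middle row of Table 1 for other error laws.

## 6. Examples

In Examples 1 and 2, suppose that $\operatorname{Cov}(Z)$ is nonsingular and that $|f_\varepsilon^*(x)|\ge c\,e^{-\delta_0\|x\|^2}$ for some $c,\delta_0>0$. This covers Gaussian, Laplace and Cauchy errors, and allows some coordinates to be observed exactly. Following [12], take
$$W(z)=(1,z)W_0(z),\qquad W_0(z)=e^{-\|z\|^2/(8\delta_0)},$$
and define $a$ and $b_\beta$ by
$$a^*(x)=W^*(x)/f_\varepsilon^*(-x),\qquad b_\beta^*(x)=(f_\beta W)^*(x)/f_\varepsilon^*(-x).$$
In both models these transforms and their $\beta$-derivatives are bounded by a polynomial times $e^{-\delta_0\|x\|^2}$. Fourier inversion gives (W1). For any finite measure $\nu$ on $[0,1]^d$, symmetrization gives
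$$\nu(Wf_{\beta^0})\times\nu(Wf_\beta)=\frac12\iint(z-z')\{f_\beta(z)f_{\beta^0}(z')-f_{\beta^0}(z)f_\beta(z')\}W_0(z)W_0(z')\,\nu(dz)\nu(dz').\tag{6.1}$$

**Example 1. Cox model.** The expression in braces is $(\beta-\beta^0)^\top(z-z')$ times a factor bounded below by a positive constant. Taking $\nu=G$ and the inner product with $\beta-\beta^0$ gives (W2). The constant $c_0$ is a fixed multiple of the least eigenvalue of $\operatorname{Cov}(Z)$.

**Example 2. Excess risk model.** The expression in braces equals $(\beta-\beta^0)^\top(z-z')$, and the same conclusion holds.

**Example 3. Weibull baseline.** If $H(t)\asymp t^\gamma$ and $\bar Q(t)\asymp t$, the rate is $\varphi_n\asymp n^{-1/(2+\gamma)}$.

## 7. Proofs

The letters $K$ and $c$ denote positive constants that may change from line to line. We use Burkholder's inequality in the following form [11]: for $r\ge2$, a martingale $\mathcal M$ starting at $0$ with jumps bounded by $b$ satisfies $\mathbb E\sup|\mathcal M|^r\le K_r(\mathbb E\langle\mathcal M\rangle^{r/2}+b^r)$.

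### 7.1. Proof of Theorem 4.1

Write $f=f_{\beta^0}$. Since $\mathbb B$ is bounded, we may assume that $\varphi_n$ is below a small constant. Choose $t$ with
$$\varphi:=Q(t)+(nH(t))^{-1/2}\le2\varphi_n .$$
Note that $\varphi\ge cn^{-1/2}$.

**Number of failures used.** The probability $p=\mathbb P(X\le t,D=1)$ satisfies $p\ge L^{-1}H(t)\{1-p-Q(t)\}$. Hence $p\ge cH(t)$. We can therefore choose an integer $k_0$ with
$$c\varphi^{-2}\le k_0\le\min(np/2,\ \alpha n,\ \varphi^{-2}/4).$$
By Chernoff's bound, except with probability $2e^{-c/\varphi}$, at least $k_0$ failures are observed by time $t$ and at most $2n\varphi$ subjects are censored before $t$. Then $k_0n_{k_0}^2\le n^2$, so $\hat k\ge k_0$. The exceptional event contributes $O(\varphi^r)$ to the risk.

**Two stochastic errors.** Let $\Delta$ be the supremum, over $s\le\tau$ and $\beta$, of the deviations between the empirical and true means of
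$$\mathbf 1_{T\ge s},\qquad \mathbf 1_{T\ge s}\,a(U)f(Z),\qquad \mathbf 1_{T\ge s}\,b_\beta(U).$$
By (A2) and (W1), the last two means are $\Psi_{H(s)}(\beta^0)$ and $\Psi_{H(s)}(\beta)$. These classes are bounded and have polynomial uniform covering numbers. Thus $\mathbb E\Delta^r\le Kn^{-r/2}$ by [19, Theorem 2.14.1].

Put
$$\hat f_j=\frac1n\sum_iY_i(t_j)f(Z_i),\qquad \hat a_j=\frac1n\sum_iY_i(t_j)f(Z_i)a(U_i).$$
Given all the $(Z_i,U_i,C_i)$, the $T_i$ are independent with cumulative hazards $Hf(Z_i)$. Given also $t_j$ and the earlier observed failures, subject $i$ is the one failing at $t_j$ with probability $Y_i(t_j)f(Z_i)/(n\hat f_j)$. Hence
$$\xi_j=a(U_{(j)})-\hat a_j/\hat f_j,$$
set to $0$ if there is no $j$th failure, is a bounded martingale difference. Let
$$\Xi=\sup_{l\ge1}\frac{\|\xi_1+\dots+\xi_l\|}{\max(l,k_0)}.$$
Burkholder's inequality on the ranges $l\le2^ik_0$, summed over $i\ge0$, gives $\mathbb E\,\Xi^r\le Kk_0^{-r/2}$.

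**Conclusion.** Put $\epsilon=k_0^{-1/2}+\Delta+\Xi$. It suffices to prove that $\|\hat\beta_1-\beta^0\|\le K\epsilon$ when $\hat k\ge k_0$. This is trivial if $\epsilon>\alpha$, so suppose that $\epsilon\le\alpha\le1/6$.

For $j\le\hat k$, the indicators $Y_i(t_j)$ and $\mathbf 1_{T_i\ge t_j}$ differ for at most $n_j\le n\hat k^{-1/2}\le n\epsilon$ subjects. With $h_j=H(t_j)$, it follows that
$$\hat a_j=\Psi_{h_j}(\beta^0)+O(\epsilon),\qquad\hat b(t_j,\beta)=\Psi_{h_j}(\beta)+O(\epsilon).$$
A fraction at least $1-2\alpha$ of the cohort is at risk at $t_j$. So $1/(2L)\le\hat f_j\le L$ and $e^{-h_j/L}\ge1-3\alpha$, whence $h_j\le6L\alpha$.

The $h_j$ are nondecreasing and $\Psi_h$ is Lipschitz in $h$. Summation by parts gives $\|\sum_{j\le\hat k}\xi_j\times\Psi_{h_j}(\beta)\|\le K\hat k\,\Xi$. Therefore, uniformly in $\beta$,
$$S_n(\beta)=\frac1{\hat k}\sum_{j\le\hat k}\frac{\Psi_{h_j}(\beta^0)\times\Psi_{h_j}(\beta)}{\hat f_j}+O(\epsilon).$$
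Since $x\times x=0$, the $h$-derivative of $\Psi_h(\beta^0)\times\Psi_h(\beta)$ is $O(\|\beta-\beta^0\|)$. For small $\alpha_0$, each numerator is thus within $c_0\|\beta-\beta^0\|/2$ of $\Psi_0(\beta^0)\times\Psi_0(\beta)$. By (W2),
$$\|S_n(\beta)\|\ge\frac{c_0}{2L}\|\beta-\beta^0\|-K\epsilon,\qquad\|S_n(\beta^0)\|\le K\epsilon .$$
The definition of $\hat\beta_1$ completes the proof. ∎

### 7.2. Proofs of Theorem 4.2 and Corollary 4.1

Fix an interior point $\beta\ne0$ of $\mathbb B$. Put $\varphi=\varphi_n(H,\bar Q)$ and $\delta=c_1\varphi$, with $c_1$ small. Hypothesis $i\in\{0,1\}$ has parameter $\beta(1+i\delta)$. Under it, the relative risk is $F(\beta Z')$ with $Z'=(1+i\delta)Z$, and $(Z',U)$ has density $q_i$, where
$$q_0(z,u)=g(z)f_\varepsilon(u-z),\qquad q_1(z,u)=\frac1{1+\delta}\,q_0\Big(\frac z{1+\delta},u\Big).$$
The function $\sqrt{q_0}$ has bounded support in $z$ and a $z$-derivative in $L_2(\mathbb R^2)$. Differentiating along the dilation gives $\|\sqrt{q_1}-\sqrt{q_0}\|_2\le K\delta$.

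The law of $U$ is the same under both hypotheses. Let $\theta(u)$ be the total variation distance between the two laws of $Z'$ given $U=u$. Total variation is bounded by the $L_2$ distance between root densities, so
$$\mathbb E\,\theta(U)^2\le K\delta^2.\tag{7.1}$$

Let $t^*=\inf\{t:\bar Q(t)\ge\varphi/2\}$, with $t^*=\tau$ if the set is empty. For $t<t^*$, the definition of $\varphi$ gives $nH(t)\le4/\varphi^2$. By continuity this also holds at $t^*$.

Under hypothesis $i$, set $C=t^*$ with conditional probability $1-\min(q_0,q_1)/q_i$, evaluated at $(Z',U)$, and $C=\tau$ otherwise. Given $U=u$ and $T>t^*$, this rule selects a proportion $\pi_i(u)\le K\theta(u)$. Raise that proportion to $\max(\pi_0,\pi_1)(u)$ by censoring further subjects at $t^*$, with a probability depending only on $u$.

Now $Q(t)=0$ for $t\le t^*$. For $t>t^*$ and small $c_1$, (7.1) gives $Q(t)\le K\delta\le\varphi/2\le\bar Q(t)$. Both hypotheses therefore belong to the class.

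They have the same observed censoring hazard given $U$. Among subjects still at risk just after $t^*$, the density of $Z'$ given $U$ is proportional to $\min(q_0,q_1)e^{-H(t^*)F(\beta z)}$ under both. So the observed failure hazards agree after $t^*$. Before $t^*$, their densities with respect to $dH$ differ by at most $K\theta(u)$. By Lemma 8.1, the Kullback divergence between the two samples is at most
$$KnH(t^*)\delta^2\le K,$$
and the theorem follows.

The first claim of the corollary combines the two theorems. If $H(t)>0=\bar Q(t)$ for some $t$, then $\varphi_n=O(n^{-1/2})$. Conversely, if $\varphi_n=O(n^{-1/2})$, there are $t_n$ with $H(t_n)\ge c$ and $\bar Q(t_n)\to0$. Then $\bar Q$ vanishes at the first time when $H=c$. ∎

### 7.3. Proof of Theorem 4.3

#### 7.3.1. Upper bounds

In $\mathcal C_{ZU}$ we have $Q(t)\le\bar\kappa t$ and $H(t)\ge t/L$. Theorem 4.1 and Section 6 give the bound $Kn^{-2/3}$. Theorem 5.1 gives the bound $n^{-1+o(1)}$. It remains to treat the first row.

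Let $\nu_t(dz)$ be $\mathbb P(X\ge t\mid Z=z)G(dz)$ in $\mathcal C_Z$, and $\mathbb P(T\ge t\mid Z=z)G(dz)$ in $\mathcal C_U$. We construct estimators $\hat A$ and $\hat B$ of
$$A(t)=\int_0^t\nu_s(Wf_{\beta^0})\eta(s)\,ds,\qquad B(t,\beta)=\nu_t(Wf_\beta).$$
Their supremum errors will be $O(n^{-1/2})$ in $L_2$, and $\hat A$ will have uniformly bounded variation.

This suffices. Since $B$ is Lipschitz in $t$, integration by parts shows that $\int_0^\tau d\hat A\times\hat B(\cdot,\beta)$ estimates $\int_0^\tau dA\times B(\cdot,\beta)$ with the same uniform accuracy. By (6.1) and $\nu_t\ge cG$, the latter vanishes at $\beta^0$ and has modulus at least $c|\beta-\beta^0|$. Minimizing the modulus of the former gives risk $O(1/n)$.

In $\mathcal C_Z$, take $\hat A(t)=n^{-1}\sum_ia(U_i)N_i(t)$ and $\hat B=\hat b$. They are unbiased because $\varepsilon$ is independent of $(Z,T,C)$. The empirical process bound of Section 7.1 applies.

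In $\mathcal C_U$, $T$ and $C$ are independent given $U$. Let $S(t\mid u)$ and $\lambda(t\mid u)$ be the conditional survival function and hazard of $T$. The hazard is bounded. It is monotone in $u$ because $f_\varepsilon$ is log-concave and $f_{\beta^0}$ is monotone. Split the ordered $U_i$ into consecutive groups of sizes between $\sqrt n$ and $3\sqrt n$. With $\hat S_i$ the Kaplan–Meier estimator in the group of subject $i$, take
$$\hat A(t)=\frac1n\sum_ia(U_i)\{1-\hat S_i(t)\},\qquad\hat B(t,\beta)=\frac1n\sum_ib_\beta(U_i)\hat S_i(t).$$

Condition on the $U_i$ and pick one measurement $u_s$ in each group $s$. Let $\bar N_s$ and $\bar Y_s$ be the group totals, and let $o_s$ be the integral over $[0,\tau]$ of the oscillation of $\lambda(t\mid\cdot)$ in the group. Monotonicity gives $\sum_so_s\le K$. For $i$ in group $s$, Duhamel's identity [3] reads
$$\frac{\hat S_i(t)}{S(t\mid u_s)}-1=-\int_0^t\frac{\hat S_i(x-)}{S(x\mid u_s)}\Big\{\frac{d\bar N_s(x)}{\bar Y_s(x)}-\lambda(x\mid u_s)\,dx\Big\}.$$
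Compensating $\bar N_s$ yields
$$\hat S_i(t)-S(t\mid U_i)=S(t\mid u_s)\mathcal M_s(t)+O\big(o_s+\mathbf 1_{\bar Y_s(\tau)=0}\big),$$
where the $\mathcal M_s$ are orthogonal martingales. Each subject stays at risk until $\tau$ with probability at least $c$. Hence $\mathbb E\mathcal M_s(\tau)^2\le Kn^{-1/2}$ and $\mathbb P(\bar Y_s(\tau)=0)\le e^{-c\sqrt n}$.

Average over $i$ with bounded weights $w(U_i)$. Each of the at most $\sqrt n$ groups receives weight $O(n^{-1/2})$, so the remainders total $O(n^{-1/2})$ in $L_2$. For the main terms, write $S\mathcal M_s=\int S\,d\mathcal M_s+\int\mathcal M_s\,dS$. Doob's inequality and orthogonality bound the supremum of their weighted sum by $O(n^{-1/2})$ in $L_2$.

Apply this with $w=a$, $w=b_{\beta^0}$ and $w=\partial_\beta b_\beta$, and integrate over $\beta$ to obtain uniformity. Finally, the functions $a(u)\{1-S(t\mid u)\}$ and $b_\beta(u)S(t\mid u)$ are bounded and Lipschitz in $(t,\beta)$. Their empirical means are therefore uniformly within $O(n^{-1/2})$ of $A$ and $B$, in $L_2$.

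The lower bound $c/n$ in the first row follows from Lemma 8.1, with $\kappa=0$ and two parameters $n^{-1/2}$ apart.

#### 7.3.2. A reduction for the other lower bounds

Fix an interior point $\beta\neq0$ and a positive Lipschitz density $g$ on $[0,1]$. Put
$$f=f_\beta,\qquad g_t=ge^{-tf},\qquad p_t=f_\varepsilon\star g_t,\qquad\psi=\partial_\beta f_\beta+\gamma f,$$
where $\gamma=0$ unless stated otherwise. Let $E_t[\cdot\mid u]$ and $\operatorname{Cov}_t(\cdot,\cdot\mid u)$ refer to the density $f_\varepsilon(u-z)g_t(z)/p_t(u)$. Put $m_t(u)=E_t[f\mid u]$.

Let $\rho_t(z,u)$ be measurable and Lipschitz in $t$, with
$$\rho_0=0,\qquad|\partial_t\rho_t|\le\min\{\bar\kappa/8,\ 1/(4\tau)\}.\tag{7.2}$$
For small $\delta>0$, define two laws.

- Under $P_0$, the parameter is $\beta$, the baseline hazard is $1$, and for $t<\tau$
$$\mathbb P(C>t\mid z,u)=e^{-\bar\kappa t/2}\{1+\rho_t(z,u)-\delta t\psi(z)\}.$$
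By (7.2) the censoring hazard lies in $[0,\bar\kappa]$. It belongs to $\mathcal C_Z$ if $\rho$ does not depend on $u$.
- Under $P_1$, the parameter is $\beta+\delta$ and the baseline hazard is $1+\gamma\delta$. The censoring hazard is the observed censoring hazard given $U$ under $P_0$. It belongs to $\mathcal C_U$.

Put
$$e_t(u)=\operatorname{Cov}_t(f,\rho_t\mid u)-\delta E_t[\psi\mid u],\qquad s_t(u)=E_t[\psi\mid u]-t\operatorname{Cov}_t(f,\psi\mid u).$$
The observed failure hazards given $U=u$ are
$$\lambda_0=m_t+\frac{e_t+\delta s_t}{1+E_t[\rho_t-\delta t\psi\mid u]},\qquad\lambda_1=m_t+\delta s_t+O(\delta^2),$$
uniformly in $(t,u)$. The denominator is at least $1/2$. Lemma 8.1 gives
$$\mathrm{KL}(P_0,P_1)\le K\{\mathcal J(\rho)+\delta^4\},\qquad \mathcal J(\rho)=\mathbb E\int_0^\tau\big\{e_t(U)^2+\delta^2E_t[\rho_t\mid U]^2\big\}dt,\tag{7.3}$$
with $K$ independent of $\rho$. If $\mathcal J(\rho)\le K\delta^3$, the choice $\delta=n^{-1/3}$ yields the lower bound $cn^{-2/3}$.

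#### 7.3.3. The class $\mathcal C_{ZU}$

Let $w_t(u)=\operatorname{Cov}_t(f,f\mid u)$. Writing this variance as a double integral of $\{f(z)-f(z')\}^2/2$ shows that $|\partial_t\log w_t|\le K$. It also shows that $w_0(u)\ge c$ for Laplace errors and $w_0(u)\ge ce^{-K|u|}$ for Gaussian errors. Thus $\mathbb E[1/w_0(U)]<\infty$. Take
$$\rho_t(z,u)=\min\{\delta,\ c_1tw_0(u)\}\,\frac{E_t[\psi\mid u]}{w_t(u)}\,\{f(z)-m_t(u)\}.$$
Its $t$-derivative is bounded by $Kc_1$, so (7.2) holds for small $c_1$. Moreover $E_t[\rho_t\mid u]=0$, $|e_t|\le K\delta$, and $e_t(u)=0$ once $t\ge\delta/(c_1w_0(u))$. Hence $\mathcal J(\rho)\le K\delta^3$.

#### 7.3.4. The class $\mathcal C_Z\cup\mathcal C_U$: the three cube-root cases

We first find signed measures $\mu_t$ on $[0,1]$, with total variation bounded uniformly for $t\le\tau+1$, such that for all $u$
$$\int\{f(z)-m_t(u)\}f_\varepsilon(u-z)\,\mu_t(dz)=\big(f_\varepsilon\star(\psi g_t)\big)(u).\tag{7.4}$$

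**Excess risk model, Gaussian errors.** Take $\gamma=-1/\beta$, so that $\psi=-1/\beta$. We use the identity
$$zf_\varepsilon(u-z)=uf_\varepsilon(u-z)+\sigma^2f_\varepsilon'(u-z).$$
It shows that the left side of (7.4) is $\beta\sigma^2p_t\,\{(f_\varepsilon\star\mu_t)/p_t\}'$. It also gives $up_t=f_\varepsilon\star(zg_t\,dz-\sigma^2dg_t)$, where the finite measure $dg_t$ includes the jumps at $0$ and $1$. So (7.4) holds with
$$\mu_t=-(\beta\sigma)^{-2}(zg_t\,dz-\sigma^2dg_t).$$

**Either model, Laplace errors.** Drop the index $t$ from $g_t$, $p_t$, $m_t$ and $\mu_t$. Convolution with $f_\varepsilon$ is inverted by $\mathcal D=1-\sigma^2\partial_u^2$, which is injective on bounded functions. In particular $\mathcal Dp=g$ and $\mathcal D(mp)=fg$.

Let $w$ be continuous, of bounded variation and zero outside $(0,1)$. Put $\theta(u)=\int_0^uw/p^2$. Direct differentiation gives, as measures,
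$$\mathcal D(\theta p)=\theta g\,du-\frac{\sigma^2}{p}\,dw,\qquad\mathcal D(\theta mp)=\theta fg\,du-\frac{\sigma^2}{p}\,(m\,dw+2m'w\,du).$$
Take $\mu=\mathcal D(\theta p)$, so that $f_\varepsilon\star\mu=\theta p$. Applying $\mathcal D$ shows that (7.4) is equivalent to
$$(m-f)\,dw+2m'w\,du=\sigma^{-2}\psi gp\,du\quad\text{on }[0,1].\tag{7.5}$$
The coefficients of this equation are bounded and Lipschitz, uniformly in $t$. If $\beta>0$, then $f$ is increasing, so $(m-f)(0)\ge c$ and $(m-f)(1)\le-c$. Also
$$m'(u)=\sigma^{-1}\operatorname{Cov}_t\big(f(Z),\operatorname{sign}(Z-u)\mid u\big)\ge cu(1-u).$$
Lemma 8.2 then provides $w$, with uniformly bounded variation. If $\beta<0$, multiply (7.5) by $-1$ first.

**From measures to bounded hazards.** Let
$$k_t(u,z)=\{f(z)-m_t(u)\}f_\varepsilon(u-z)/p_t(u).$$
Equation (7.4) says that $\int k_t(u,z)\,\mu_t(dz)=E_t[\psi\mid u]$. Both $k_t(u,z)$ and $f_\varepsilon(u-z)/p_t(u)$ are bounded by $\omega(u)$ and are $\omega(u)$-Lipschitz in $(t,z)$. Here $\omega=K$ for Laplace errors and $\omega=Ke^{K|u|}$ for Gaussian errors. In both cases $\mathbb E\,\omega(U)^2<\infty$.

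For a large constant $K_1$, define
$$l_j=\min(2^j,\lceil\delta^{-1/2}\rceil),\qquad x_0=0,\qquad x_{j+1}=x_j+K_1\delta l_j ,$$
stopping at the first $x_j\ge\tau$. Put $h_0=0$. For $j\ge1$, let $h_{x_j}$ be the histogram density of $\mu_{x_j}$ on $l_j$ equal bins. Interpolate linearly in $t$, and set $\rho_t=\delta h_t/g_t$.

We have $\|h_{x_j}\|_\infty\le Kl_j$ and $l_{j+1}\le2l_j$. Hence $|\partial_t\rho_t|\le K/K_1+K\sqrt\delta$, and (7.2) holds. Since $\|h_t\|_1\le K$, we also have $|E_t[\rho_t\mid u]|\le K\delta\omega(u)$.

For $t\in[x_j,x_{j+1}]$, the Lipschitz bounds give
$$|e_t(u)|\le K\delta\omega(u)\{l_j^{-1}+K_1\delta l_j\}\le K\delta\omega(u)/l_j .$$
The intervals with $l_j=2^j$ contribute at most $K\delta^3\sum_j2^{-j}$ to $\mathbb E\int e_t^2\,dt$. The others contribute at most $K\tau\delta^3$. Thus $\mathcal J(\rho)\le K\delta^3$, with $\rho$ free of $u$.

#### 7.3.5. The class $\mathcal C_Z\cup\mathcal C_U$: Cox model with Gaussian errors

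Fix $t$. For bounded $h$ on $[0,1]$, put $\bar h(u)=E_t[h\mid u]$. Tilting by $e^{\beta z}$ shifts $u$ by $\beta\sigma^2$, so
$$\operatorname{Cov}_t(f,h\mid u)=m_t(u)\{\bar h(u+\beta\sigma^2)-\bar h(u)\}.$$
Let $\nu$ be the sum of the laws of $U$ and $U+\beta\sigma^2$. The functions $\bar h$ are dense in $L_2(\nu)$. Indeed, if $\phi$ is orthogonal to all of them, the Laplace transform
$$z\mapsto\int e^{uz/\sigma^2}\phi(u)\frac{f_\varepsilon(u)}{p_t(u)}\,\nu(du)$$
vanishes on $[0,1]$. It is entire, because $f_\varepsilon/p_t\le Ke^{K|u|}$ and $\nu$ has Gaussian tails. Hence $\phi=0$.

Every polynomial has the form $P(\cdot+\beta\sigma^2)-P$ for a polynomial $P$, and polynomials are dense in $L_2$ of the law of $U$. Since $m_t$ is bounded above and below, for each $\epsilon>0$ some bounded $h$ satisfies
$$\mathbb E\{\operatorname{Cov}_t(f,h\mid U)-E_t[\psi\mid U]\}^2<\epsilon .$$
By continuity, the same $h$ works in a neighbourhood of $t$. A finite smooth partition of unity on $[0,\tau]$ and convexity give a bounded $h_t$, Lipschitz in $t$, that works for all $t$.

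Take $\rho_t=\delta\min(1,t/\epsilon)h_t$. For small $\delta$, (7.2) holds and $\mathcal J(\rho)\le K\epsilon\delta^2+K_\epsilon\delta^4$. With $\delta=(n\epsilon)^{-1/2}$, (7.3) and Lemma 8.1 give $\liminf n\mathcal R_n\ge c/\epsilon$, where $c$ does not depend on $\epsilon$. Thus $n\mathcal R_n\to\infty$.

The inclusions between the classes give the remaining entries of Table 1. ∎

### 7.4. Proof of Theorem 5.1

Below, $B_n$ denotes a deterministic factor of the form $n^{K/\log\log n}$. All bounds are uniform over the class.

**The pilot estimates.** Fix a disc containing $[0,1]$, the contours of Lemma 8.3, and their real translates by at most $\max_{\mathbb B}|\beta|$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the distribution functions of $U$ under $G$ and $\tilde G$ differ by at most $2n^{-1/3}$, except with probability $2e^{-2n^{1/3}}$. Their difference is entire and uniformly bounded on each disc. By the two-constants theorem and Cauchy's estimate, its derivative is then $O(n^{-c})$ on any fixed disc. This derivative is $f_\varepsilon(u)(\tilde M-M_0)(u/\sigma^2)$, up to sign.

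Theorem 4.1 with $r=4$ gives $\mathbb P(|\hat\beta_1-\beta^0|>\tau_n)\le B_nn^{-4/3}$. Also, $M_t$ is Lipschitz in $t$ on the disc. So, outside an event of probability $O(1/n)$, we have $|M_t-\tilde M|\le K\tau_n$ on the disc for all $t\le\tau_n$, and
$$\Delta_t=\frac{M_t}{\tilde M}-1,\qquad\Delta_t^+=\frac{M_t(\cdot+\beta^0)}{\tilde M_+}-1$$
are $O(\tau_n)$ on $\Gamma\cup[0,1]$. We work outside that event.

**The contour identity.** Let $\phi_t=\log(1+\Delta_t^+)-\log(1+\Delta_t)$, with principal logarithms. On $[0,1]$ it equals $\log R_t-\log\tilde R$.

By Rouché's theorem, $M_t$ has $N_\Gamma$ zeros inside $\Gamma$. Let $s_t$ be their sum, and $\tilde s$ the corresponding sum for $\tilde M$. Integration by parts and the residue theorem give
$$\frac1{2\pi i}\oint_\Gamma\log(1+\Delta_t)\,dv=-\frac1{2\pi i}\oint_\Gamma v\Big(\frac{M_t'}{M_t}-\frac{\tilde M'}{\tilde M}\Big)dv=\tilde s-s_t .$$
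By admissibility, no zero crosses $\Gamma$ during the translations by $\beta^0$ and $\hat\beta_1$. The same integral for $\Delta_t^+$ is therefore $(\tilde s-N_\Gamma\hat\beta_1)-(s_t-N_\Gamma\beta^0)$. The unknown $s_t$ cancels, leaving
$$\frac1{2\pi iN_\Gamma}\oint_\Gamma\phi_t\,dv=\beta^0-\hat\beta_1.\tag{7.6}$$

**From the contour to the real nodes.** Let $P_q$ be the Taylor polynomial of degree $q$ of $\log(1+x)$. The function
$$\Phi_t=\Pi\,\{P_q(\Delta_t^+)-P_q(\Delta_t)\}$$
is entire, and $|\Phi_t(v)|\le K^qe^{2q|v|}$. The same is true of $\Pi$. On $\Gamma\cup[0,1]$,
$$K^{-q}\le|\Pi|\le K^q,\qquad|\phi_t-\Phi_t/\Pi|\le(K\tau_n)^{q}=K^q/n .$$
Lemma 8.4 gives $|\mathcal L(\phi)|\le B_n\max_l|\phi(v_l)|$ for every $\phi$. It also bounds the interpolation errors of $\Phi_t$ and $\Pi$ on $\Gamma$ by $K^q(Kq/k)^k=n^{-2+o(1)}$. Together with (7.6) and $\oint_\Gamma dv=0$, this yields
$$\mathcal L(\log R_t-\log\tilde R)=\beta^0-\hat\beta_1+O(B_n/n),\qquad\mathcal L(1)=O(1/n).\tag{7.7}$$

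**Study of the bias.** Put $h=\tau_n/J$ and $\Lambda_j(v)=\int_{I_j}\eta(t)R_t(v)\,dt$. For $v\in[0,1]$, $\log R_t(v)$ is Lipschitz in $t$. A second order expansion gives
$$\log\Lambda_j=\log\int_{I_j}\eta+\frac{\int_{I_j}\eta(t)\log R_t\,dt}{\int_{I_j}\eta}+O(h^2).$$
The first term does not depend on $v$ and is $O(\log n)$. By (7.7),
$$\mathcal L(\log\Lambda_j-\log\tilde R)=\beta^0-\hat\beta_1+O(B_nn^{-2/3}).\tag{7.8}$$

**Study of the variance.** We have $\|e(v)\|\le\ell$. The density of $V$ on $[0,1]$ and $\mathbb P(X\ge\tau\mid V)$ are bounded below, so $\mathbb E\hat\Sigma(\tau)\succeq2c\,\mathrm{Id}$. By Hoeffding's inequality applied entrywise, $\hat\Sigma(t)\succeq\hat\Sigma(\tau)\succeq c\,\mathrm{Id}$ for all $t$, except with probability $O(1/n)$.

For $|\operatorname{Im}v|\le1$ we have $\operatorname{Re}M_t(v)\ge\cos(1)M_t(\operatorname{Re}v)$. Thus $R_t$ is analytic and bounded on a fixed neighbourhood of $[0,1]$. On $[0,1]$ it is within $Ke^{-c\ell}$ of a polynomial of degree less than $\ell$.

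By (5.1), $d\mathcal M_i=dN_i-Y_i\eta R_t(V_i)\,dt$ defines a martingale in the observed filtration. When $\hat\Sigma(\tau)\succeq c\,\mathrm{Id}$, we obtain $\hat\Lambda_j=\Lambda_j\{1+\zeta_j+O(1/n)\}$ on $[0,1]$, where
$$\zeta_j(v)=\frac1{n\Lambda_j(v)}\sum_i\int_{I_j}\mathbf 1_{\hat\Sigma(t)\succeq c\,\mathrm{Id}}\ e(v)^\top\hat\Sigma(t)^{-1}e(V_i)\,d\mathcal M_i(t).$$
The jumps and the predictable variation of this integral are at most $K\ell^4/(nh)$. Burkholder's inequality gives
$$\mathbb E|\zeta_j(v)|^r\le K_r\{\ell^4/(nh)\}^{r/2}\le B_nn^{-r/3}.$$
With $r=6$, this shows that $\max_{j,l}|\zeta_j(v_l)|\le1/4$ except with probability $O(1/n)$. In that case, at the nodes,
$$\log\hat\Lambda_j-\log\Lambda_j=\zeta_j+O(\zeta_j^2+1/n).$$
The remainder has $L_2$ norm at most $B_nn^{-2/3}$. The $\zeta_j(v_l)$ are orthogonal in $j$, so
$$\mathbb E\Big\{\frac1J\sum_j\zeta_j(v_l)\Big\}^2\le\frac{K\ell^4}{n\tau_n}\le\frac{B_n}n .$$
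The nodes and the bound on $\mathcal L$ are deterministic, so the dependence of $\mathcal L$ on the data is harmless. Combining these estimates with (7.8) gives a quadratic risk at most $B_n/n$. The excluded events add $O(1/n)$, since $\mathbb B$ is bounded. ∎

## 8. Appendix

**Lemma 8.1.** *Let $P_0,P_1$ be laws of $(X,D,U)$ with the same law of $U$ and the same observed censoring hazard given $U$. Let their observed failure hazards be $\lambda_i(t\mid u)\,dH(t)$, with $c\le\lambda_i\le K$. Then*
$$\mathrm{KL}(P_0,P_1)\le c^{-1}\,\mathbb E\int_0^\tau(\lambda_0-\lambda_1)^2(t\mid U)\,dH(t).$$
*If $n\,\mathrm{KL}(P_0,P_1)\le K_0$ and the two parameters differ by $\delta$, every estimator has quadratic risk at least $e^{-K_0}\delta^2/16$ under one of the two laws.*

*Proof.* The censoring factors cancel in the likelihood ratio, so
$$\mathrm{KL}(P_0,P_1)=\mathbb E_0\int_0^X\{\lambda_0\log(\lambda_0/\lambda_1)-\lambda_0+\lambda_1\}\,dH .$$
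Now use $\log x\le x-1$. The second claim is the two-point bound [18, Theorem 2.2]. ∎

**Lemma 8.2.** *Let $A,B,y$ be functions on $[0,1]$, bounded by $K$ and $K$-Lipschitz. Suppose that $A(0)\ge c$, $A(1)\le-c$ and $B(u)\ge cu(1-u)$. Then $A\,dw+Bw\,du=y\,du$ has a continuous solution with $w(0)=w(1)=0$, whose total variation is bounded in terms of $c$ and $K$.*

*Proof.* Choose $u_0>0$ such that $|A|\ge c/2$ within distance $2u_0$ of the endpoints. On these two intervals the equation is regular. Solve it there with value zero at the endpoint, and multiply by a smooth cutoff equal to $1$ within distance $u_0$ and to $0$ beyond $2u_0$. After subtracting this function, we may assume that $y$ vanishes within distance $u_0$ of the endpoints. Then $w_*=y/B$ is Lipschitz, with a controlled constant.

Put $w=w_*$ on $\{A=0\}$. On each component of $\{A\ne0\}$, use the variable $s$ given by $ds=B\,du/A$. The equation becomes $dw/ds+w=w_*$, and we take
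$$w(s)=\int_0^\infty e^{-x}w_*(s-x)\,dx .$$
Since $A$ is Lipschitz, its zeros correspond to $s=\pm\infty$, where $w-w_*$ tends to $0$. By the sign conditions, each of the points $0$ and $1$ is the finite lower end of a range of $s$. Below that end we extend $w_*$ by $0$, so $w$ vanishes near $0$ and $1$.

Convolution with a probability density does not increase variation. On each component, $w-w_*$ therefore vanishes at the ends and has at most twice the variation of $w_*$. Summing over the components shows that $w$ is continuous, with at most three times the variation of $w_*$. The equation holds on $\{A\neq0\}$ by construction, and on $\{A=0\}$ because $Bw=y$ there. ∎

**Lemma 8.3.** *There are $c_*>0$ and a finite list of positively oriented rectangular contours such that each $G\in\mathcal G$ has an admissible contour $\Gamma$ in the list. Admissible means that $\Gamma$ encloses a zero of $M_G$, and that $|M_G(v+b)|\ge c_*$ for all $v\in\Gamma$ and all real $b$ with $|b|\le\max_{\mathbb B}|\beta|$.*

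*Proof.* The function $M_G$ is entire of exponential type. If it had no zero, $\log M_G$ would be affine by Hadamard's theorem. But $(\log M_G)''(0)$ is a positive variance. So we can choose $y_0$ such that the strip $|\operatorname{Im}v|<y_0$ contains a zero and its boundary contains none.

The ratio $M_G(x+iy)/M_G(x)$ is the characteristic function at $y$ of an exponentially tilted law. As $x\to\pm\infty$, this law concentrates at an endpoint of the support of $G$. The modulus of the ratio thus tends to $1$, uniformly for $|y|\le y_0$. The zeros in the strip form a bounded set, and a sufficiently wide rectangle is admissible with some positive constant.

By continuity and Rouché's theorem, this rectangle remains admissible, with half that constant, in a weak neighbourhood of $G$. The set $\mathcal G$ is weakly compact, so finitely many rectangles suffice. ∎

**Lemma 8.4.** *Fix $\varrho\ge1$. For $|v|\le\varrho$, we have $|\mathcal I\phi(v)|\le K^k\max_l|\phi(v_l)|$. If $\phi$ is entire with $|\phi(v)|\le Ae^{2q|v|}$, and $k/q\ge2(\varrho+1)$, then also $|\phi(v)-\mathcal I\phi(v)|\le A(Kq/k)^k$. Here $K$ depends only on $\varrho$.*

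*Proof.* The $l$th Lagrange polynomial has modulus at most $(\varrho+1)^kk^k/\{l!\,(k-l)!\}$. These bounds sum to at most $\{2e(\varrho+1)\}^k$. Hermite's remainder formula on the circle of radius $R=k/q$ bounds the interpolation error by
$$\frac R{R-\varrho}\Big(\frac{\varrho+1}{R-1}\Big)^{k+1}Ae^{2k}.\qquad∎$$
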